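# A Short Proof of Fukushima's Differentiable Reformulation of Asymmetric Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukushima showed that the solutions of a variational inequality over a closed convex set are the feasible zeros of a function that is nonnegative on the set, and that this function is continuously differentiable if the underlying mapping is. He also showed that its stationary points on the set are solutions if the Jacobian is positive definite there. We derive these results from one identity, obtained by completing a square. The identity places the function between two explicit functions that touch at a prescribed point. We use neither a theorem on differentiating maxima, nor the smoothness of the squared distance, nor the nonexpansiveness of projections. For compact feasible sets, we also obtain short proofs of his two convergence theorems, under a positive definite Jacobian and under strong monotonicity with Lipschitz continuity, respectively.

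## 1 Introduction

Given a nonempty closed convex set $S\subseteq R^n$ and a mapping $F:R^n\to R^n$, the variational inequality problem asks for a point $x$ with

$$x\in S,\qquad \langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in S. \tag{1.1}$$

It covers systems of equations ($S=R^n$) and complementarity problems ($S=R^n_+$).

Fix a symmetric positive definite matrix $G$, and write $\|z\|_G^2=\langle z,Gz\rangle$ and $\|z\|_*^2=\langle z,G^{-1}z\rangle$. Fukushima [8] introduced the regularized gap function

$$f(x)=\max_{y\in S}\varphi(x,y),\qquad \varphi(x,y)=\langle F(x),x-y\rangle-\tfrac12\|x-y\|_G^2, \tag{1.2}$$

which also belongs to a class studied by Auchmuty [2]; see [10]. His main result, Theorems 3.1–3.3 of [8], has three parts:

- On $S$, the function $f$ is nonnegative and vanishes exactly at the solutions of (1.1).
- If $F$ is continuous, or continuously differentiable, then so is $f$.
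- If $F$ is continuously differentiable with positive definite Jacobian on $S$, then every stationary point of $f$ on $S$ solves (1.1).

The work lies in the second part, for which we know two approaches. The proof in [8] invokes a theorem of Danskin type on differentiating a maximum [3, Chapter 4]; see also [7, Section 10.2]. Li, Meng and Yang [11] estimate the difference quotients of the maximum directly, for locally Lipschitz $F$, using the Lipschitz continuity of the maximizer.

The other approach, the shortest known to us, starts from

$$f(x)=\tfrac12\|F(x)\|_*^2-\tfrac12\operatorname{dist}_G\big(x-G^{-1}F(x),S\big)^2 \tag{1.3}$$

and applies Moreau's theorem that the squared distance to a closed convex set is continuously differentiable [12], [5, Chapter 12]. Written out, it consists of a continuity estimate for the projection, a two-sided estimate for the squared distance, and the chain rule. The zeros and stationary points of $f$ are then handled separately.

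Here one identity, (3.3), replaces these steps. It produces an explicit majorant $U$ that touches $f$ at a given point. The value of $U$ at that point gives the first part of the theorem, and its gradient gives the second and third. The remainder in the identity gives the continuity of the maximizer, so this need not be established beforehand.

The ingredients are classical, and our contribution is the economy of the argument. The majorant is a weak duality bound; for duality in the construction of gap functions see [1,2,10]. Splitting a duality gap into a square and a complementarity term is familiar from a posteriori error estimation [4]. Squeezing a value function between differentiable functions is also a known device [6]. The closest earlier argument is Moreau's, to which we return in Section 5.

Section 2 records the two facts from calculus that we need, and Section 3 proves the main result. Section 4 treats the descent methods of [8]. Section 5 interprets the majorant.

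## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\nabla F(x)$ for the matrix whose columns are the gradients of the components of $F$. Positive definiteness of $\nabla F(x)$ does not presuppose symmetry.

The strictly concave quadratic $\varphi(x,\cdot)$ has a unique maximizer $H(x)$ on $S$, namely the $G$-projection of $x-G^{-1}F(x)$ onto $S$. Put

$$d(x)=H(x)-x,\qquad w(x)=F(x)+Gd(x).$$

The gradient of $\varphi(x,\cdot)$ at $H(x)$ is $-w(x)$. The derivative along any segment from $H(x)$ into $S$ is nonpositive, so

$$\langle w(x),y-H(x)\rangle\ge0\quad\text{for all } y\in S. \tag{2.1}$$

Taking $y=x$ gives

$$\langle w(x),d(x)\rangle\le 0\quad\text{for all } x\in S. \tag{2.2}$$

The second fact is the *squeeze rule*. Suppose that three functions on $R^n$ satisfy $L\le f\le U$ and $L(x)=U(x)$. If $L$ and $U$ are continuous at $x$, then clearly so is $f$. If they are differentiable at $x$, then so is $f$, and $\nabla f(x)=\nabla U(x)$. Indeed, $U-L$ attains its minimum value $0$ at $x$, so its gradient vanishes there and

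$$0\le U(u)-f(u)\le U(u)-L(u)=o(\|u-x\|).$$

## 3 Equivalent optimization problem

We now compare (1.1) with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in S. \tag{3.1}$$

Fix $x\in R^n$ and abbreviate $d=d(x)$ and $w=w(x)$. With these vectors held fixed, define

$$L(u)=\varphi(u,H(x)),\qquad U(u)=\langle w,u-H(x)\rangle+\tfrac12\|F(u)-w\|_*^2 .$$

Neither function involves a maximization at the variable point $u$.

**Lemma 3.1** *For any mapping $F$ and all $u\in R^n$,*

$$L(u)\le f(u)\le U(u)-\tfrac12\|w(u)-w\|_*^2. \tag{3.2}$$

*Moreover, $L(x)=f(x)=U(x)$.*

**Proof** The definition of $f$ gives $L\le f$ and $L(x)=f(x)$. For any $u$ and $y$, expanding the square gives

$$\tfrac12\|(F(u)-w)+G(y-u)\|_*^2=\tfrac12\|F(u)-w\|_*^2+\langle w,u-y\rangle-\varphi(u,y),$$

that is,

$$\boxed{\,U(u)-\varphi(u,y)=\langle w,y-H(x)\rangle+\tfrac12\|F(u)+G(y-u)-w\|_*^2.\,} \tag{3.3}$$

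Take $y=H(u)$. The left side becomes $U(u)-f(u)$. On the right, the first term is nonnegative by (2.1), and the second is $\frac12\|w(u)-w\|_*^2$. Both vanish when $u=x$. □

The three theorems follow by evaluating and differentiating $U$ at $x$, where $F(x)-w=-Gd$.

**Theorem 3.1** *Let $x\in S$. Then $f(x)\ge0$, and the following are equivalent:* (a) $f(x)=0$; (b) $H(x)=x$; (c) *$x$ solves (1.1). Consequently, if (1.1) has a solution, then (1.1) and (3.1) have the same solutions.*

**Proof** We have

$$f(x)=U(x)=-\langle w,d\rangle+\tfrac12\|d\|_G^2, \tag{3.4}$$

and both terms are nonnegative by (2.2). Hence $f(x)\ge0$, and (a) implies (b). Under (b) we have $w=F(x)$, so (2.1) is (c). Under (c), $\varphi(x,y)\le0$ for all $y\in S$, which gives (a). □

**Theorem 3.2** *Let $x\in R^n$. If $F$ is continuous at $x$, then so are $f$ and $H$. If $F$ is differentiable at $x$, then so is $f$, and*

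$$\nabla f(x)=F(x)-[\nabla F(x)-G]\,(H(x)-x). \tag{3.5}$$

*If $F$ is continuously differentiable, then so is $f$.*

**Proof** The functions $L$ and $U$ inherit continuity or differentiability at $x$ from $F$. By Lemma 3.1 and the squeeze rule, so does $f$. In the differentiable case,

$$\nabla f(x)=\nabla U(x)=w+\nabla F(x)G^{-1}(F(x)-w)=w-\nabla F(x)d, \tag{3.6}$$

which is (3.5). If $F$ is continuous at $x$, then (3.2) gives

$$\tfrac12\|w(u)-w\|_*^2\le U(u)-L(u)\to0\quad\text{as } u\to x.$$

Thus $H(u)=u+G^{-1}(w(u)-F(u))$ is continuous at $x$. The last assertion now follows from (3.5). □

**Theorem 3.3** *Let $F$ be differentiable at $x\in S$, with $\nabla F(x)$ positive definite. If $x$ is stationary for (3.1), that is, if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in S$, then $x$ solves (1.1) and is a global solution of (3.1).*

**Proof** By (3.6) and (2.2),

$$\langle\nabla f(x),d\rangle\le-\langle d,\nabla F(x)d\rangle. \tag{3.7}$$

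Stationarity with $y=H(x)$ makes the left side nonnegative. Hence $d=0$, and Theorem 3.1 applies. □

This completes the proof of the main result. Our Theorem 3.1 spells out two conditions that are implicit in [8, Theorem 3.1], and neither can be omitted. Take $n=1$, $G=1$ and $F\equiv1$. For $S=\{0\}$, the function $f(x)=x-x^2/2$ vanishes at the infeasible point $2$, so the condition $x\in S$ is needed. For $S=R$ we have $f\equiv\frac12$, so every point solves (3.1), although (1.1) has no solution.

## 4 Descent methods

By (3.7), a nonzero $d(x)$ is a descent direction at any $x\in S$ where $\nabla F(x)$ is positive definite. The methods of [8] accordingly take the form

$$x^{k+1}=x^k+t_kd(x^k),\qquad x^0\in S,\quad 0\le t_k\le1. \tag{4.1}$$

Convexity keeps the iterates in $S$.

Under the hypotheses of either theorem below, (1.1) has at most one solution. Two solutions $x,x'$ satisfy $\langle F(x)-F(x'),x-x'\rangle\le0$. For $x\ne x'$, however, this product is positive, by the mean value theorem in the first case and by assumption in the second. Since $S$ will be compact, it suffices by Theorem 3.1 to show that every accumulation point $\bar x$ of the iterates satisfies $d(\bar x)=0$.

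**Theorem 4.1** *Let $S$ be compact, and let $F$ be continuously differentiable with $\nabla F$ positive definite on $S$. If $t_k$ minimizes $f(x^k+td(x^k))$ over $t\in[0,1]$, then the sequence (4.1) converges to the unique solution of (1.1).*

**Proof** Let a subsequence tend to $\bar x$. The values $f(x^k)$ are nonincreasing, so they tend to $f(\bar x)$. Thus, for $t\in[0,1]$,

$$f(\bar x)\le f(x^{k+1})\le f(x^k+td(x^k)).$$

Passing to the limit along the subsequence gives $f(\bar x)\le f(\bar x+td(\bar x))$. Hence $\langle\nabla f(\bar x),d(\bar x)\rangle\ge0$, and $d(\bar x)=0$ by (3.7). □

For the Armijo rule, [8] also assumes that $\nabla F$ exists and is Lipschitz continuous on $S$. Descent methods for nonsmooth strongly monotone mappings were later analyzed in [9,13]. With the majorant $U$, no derivative enters the proof.

**Theorem 4.2** *Let $S$ be compact, and suppose that for some $\mu,K>0$ and all $x,x'\in S$,*

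$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x)-F(x')\|_*\le K\|x-x'\|.$$

*Let $0<\alpha<\mu$ and $0<\beta<1$, and let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that*

$$f(x^k+td(x^k))\le f(x^k)-\alpha t\|d(x^k)\|^2. \tag{4.2}$$

*Then $t_k$ is well defined, and the sequence (4.1) converges to the unique solution of (1.1).*

**Proof** Let $x\in S$, $0<t\le1$ and $\Delta=F(x+td)-F(x)$. Using Lemma 3.1, (3.4), (2.2) and the hypotheses, we find

$$\begin{aligned}
f(x+td)\le U(x+td)&=-(1-t)\langle w,d\rangle+\tfrac12\|\Delta-Gd\|_*^2\\
&=f(x)+t\langle w,d\rangle-\langle\Delta,d\rangle+\tfrac12\|\Delta\|_*^2\\
&\le f(x)-t\big(\mu-\tfrac12K^2t\big)\|d\|^2 .
\end{aligned}$$

So (4.2) holds whenever $0<t\le\min\{1,2(\mu-\alpha)/K^2\}$, and therefore

$$t_k\ge\tau:=\min\{1,\,2\beta(\mu-\alpha)/K^2\}.$$

Since $f\ge0$ on $S$, summing (4.2) gives $\alpha\tau\sum_k\|d(x^k)\|^2\le f(x^0)$. Hence $d(x^k)\to0$. The proof of Theorem 3.2, with $u$ restricted to $S$, shows that $H$ is continuous on $S$. It follows that $d(\bar x)=0$ at every accumulation point $\bar x$. □

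## 5 Concluding remarks

The majorant $U$ has a simple origin. To bound $\max_{y\in S}\varphi(u,y)$, add the term $\langle w,y-H(x)\rangle$, which is nonnegative on $S$, and then maximize over all of $R^n$. By (3.3), the result is $U(u)$. So $L$ comes from freezing the maximizer at $x$, and $U$ from freezing the multiplier.

For systems of equations, $w=0$, and $U=f=\frac12\|F\|_*^2$ is the least squares function. For complementarity problems with $G=I$, we have $w=\max\{F(x)-x,0\}$ componentwise and

$$U(u)=\langle w,u\rangle+\tfrac12\|F(u)-w\|^2.$$

This is the sum of a complementarity residual and the squared residual of the equation $F(u)=w$.

Finally, putting $y=H(x)$ in (3.3) gives

$$U(u)-L(u)=\tfrac12\|z(u)-z(x)\|_G^2,\qquad z(u)=u-G^{-1}F(u).$$

Through (1.3), the bounds $L\le f\le U$ therefore correspond to the classical two-sided estimate for the squared distance that underlies Moreau's theorem. The saving comes from writing this estimate as the exact identity (3.3) for the gap function itself. In that form it also yields the continuity of $H$, the characterization of the zeros, and the descent inequalities.
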